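# Logarithmic-Size Cloaking Sets Protect Every Context of a Stream with Known Correlations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A phone that streams its user's context to an untrusted application can protect sensitive contexts by suppressing some of its outputs. Suppression carries no general utility guarantee, and it may release nothing at all. We study filters that instead release, at each of $T$ steps, a small set of contexts containing the true one. The distribution of the stream is known to both the filter and the adversary. For every possible output, no context at any time may become more than $\delta$ more likely than it was a priori.

We show that sets of size $O(\log(T/\delta)/\delta^2)$ suffice online, for every distribution and any number of contexts. This is optimal in the worst case for $\delta\le 1/10$ and $T\ge\delta^{-10}$. The bound rests on a general conversion: privacy on average becomes privacy for every output when the sets are doubled in size.

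For Markov chains, not necessarily time-homogeneous, we give a filter with sets of size $O(\log^2T\,\log(T/\delta)/\delta)$. It needs no mixing assumption. For $\delta\le1/256$ and $T\ge1/\delta$, some chains force every online filter to use size $\Omega(\log T/(\delta\log(1/\delta)))$.

## 1. INTRODUCTION

Personalized applications need to know where their user is and what she is doing. Contexts at different times are correlated, so a harmless release now can expose a sensitive context in the past or in the future. Götz, Nath and Gehrke [12] formalized this risk as *$\delta$-privacy* against an adversary who knows the filter and the user's Markov chain. Their system, MaskIt, either releases or suppresses each context.

Suppression has a hard limit, because a released context has posterior probability one. If all contexts are sensitive and all have prior below $1-\delta$, then nothing can ever be released. The natural alternative, left open in [12], is *generalization*: release a set that contains the true context. The application answers for each member of the set, and the phone keeps the right answer. The cost is the size of the set.

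Cloaking regions [13] and dummy locations [16] take this form, but correlations make them hard to use safely. Fresh dummies are exposed when they move implausibly. Independently simulated dummy trajectories are private with high probability, but they can all enter a sensitive context together, and $\delta$-privacy allows no such exception. We therefore ask: *how large must the released sets be to protect every context, at every time, on every output?*

Without correlations the answer is of order $1/\delta$. We determine the answer for arbitrary correlations up to a constant factor, and for Markov chains up to logarithmic factors, in the ranges shown in Table 1. None of the bounds depends on the number of contexts.

| User model | Size that always suffices | Size that some model requires |
|---|---|---|
| Any distribution | $O(\log(T/\delta)/\delta^2)$ | $\Omega(\log T/\delta^2)$, for $\delta\le\frac1{10}$, $T\ge\delta^{-10}$ |
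| Markov chain | $O(\log^2T\log(T/\delta)/\delta)$ | $\Omega(\log T/(\delta\log\frac1\delta))$, for $\delta\le\frac1{256}$, $T\ge\frac1\delta$ |

**Table 1: Set sizes for online $\delta$-privacy under a known user model.**

Our contributions are as follows.

- We convert any online filter whose *expected* largest belief change is $\delta$ into one that is $\delta$-private on *every* output, at twice the size. As a result, any $m$ secrets about any stream with known distribution can be protected with sets of size about $\ln(2m)/\delta^2$ (Section 3).
- For Markov chains, we reduce the dependence on $1/\delta$ from quadratic to nearly linear with a polynomial-time filter (Section 4).
- We prove that this reduction is impossible for hidden Markov models. We also prove that logarithmic growth in $T$ is unavoidable for online filters, even for a Markov chain with one sensitive context (Section 5).
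- We extend the guarantees to adversaries who are unsure which of finitely many models describes the user (Section 6).

## 2. PROBLEM STATEMENT

### 2.1 Set-Valued Filters

**User Model.** The stream $X=(X_1,\dots,X_T)$, $T\ge2$, takes values in a set of $n$ contexts and has a known joint distribution. A *state* is a pair $v=(t,s)$, which we identify with the event $X_t=s$. As in [12], the transition matrices $A^{(t)}$ of a Markov chain, from time $t-1$ to time $t$, may depend on $t$.

**System Model.** A *filter* is a randomized online algorithm. Having seen $X_1,\dots,X_t$, it publishes a message $Y_t$ from a finite set. The message includes a set of contexts $O_t$, and $X_t\in O_t$ with probability one.

**Adversary Model.** The adversary knows the distribution and the filter, observes $Y=(Y_1,\dots,Y_T)$, and applies Bayes' rule. He has no other observations of the stream.

**Privacy.** A *secret* is an event determined by $X$. Throughout, $0<\delta<1$.

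DEFINITION 1. *A filter is $\delta$-private for a family of secrets if*
$$\Pr[E\mid Y=y]-\Pr[E]\le\delta$$
*for every secret $E$ in the family and every output $y$ of positive probability. It is two-sided $\delta$-private if the absolute value of this difference is at most $\delta$.*

When the secrets are the states with a sensitive context, this is the definition of [12]. The posterior given any function of $Y$ is an average of posteriors given $Y$. So the guarantee also covers prefixes of the output, and it persists if only the sets $O_t$ are published. Our filters are two-sided private, while our lower bounds assume only one-sided privacy.

**Utility Goal.** The *size* of a filter is the largest $|O_t|$ over all times and all outputs of positive probability. We want the size to be small.

### 2.2 Preliminaries

Our filters steer the adversary's belief by means of the splitting lemma of Aumann and Maschler [2].

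LEMMA 1. *Let $Z$ be a variable known to the filter, and let $q$ be its posterior given the messages so far. Suppose $q=\sum_i\alpha_iq_i$ is a convex combination of distributions, with all $\alpha_i>0$. Using fresh coins, announce $i$ with probability $\alpha_iq_i(Z)/q(Z)$. Then the posterior of $Z$ becomes $q_i$, and conditional distributions given $Z$ do not change.*

PROOF. The likelihood of the announcement depends only on $Z$ and is proportional to $q_i(Z)/q(Z)$. Apply Bayes' rule. □

We call this operation *splitting* $q$.

## 3. THE TWO-POINT FILTER

We first show that classical dummies cannot meet Definition 1 with few trajectories, however they are coordinated.

EXAMPLE 1. The user starts in context $x$. At each step she moves with a tiny probability $p>0$ to an absorbing sensitive context $s$. Suppose a filter publishes $G$ trajectories and extends each by one context per step, so that all $G$ remain equally likely to be the true one. While some trajectory is in $x$, it may be the true one and may move to $s$. So with positive probability the posterior of $X_T=s$ reaches at least $\min\{1,(T-1)/G\}$, although its prior is below $pT$. As $p\to0$, privacy requires $G\ge(T-1)/\delta$.

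We avoid this by publishing two possible runs of a filter, with unequal and changing probabilities.

### 3.1 From Average Privacy to Worst-Case Privacy

Fix a filter $\mathcal F$ with output $Y$, and a real function $\Psi(Y)$. Put $\psi_t(Y_{\le t})=\mathbb E[\Psi\mid Y_{\le t}]$. Algorithm 1 runs $\mathcal F$ in secret and publishes its own messages $W$.

**Algorithm 1** The two-point filter, at time $t$.

```
1. Feed X_t to F and keep its message Y_t secret.
2. Let q be the posterior of (Y_1,...,Y_t) given W_1,...,W_(t-1).
3. Split q into distributions with at most two atoms,
   each giving psi_t the same mean as q does.
4. Announce the selected distribution, and release the union
   of the sets O_t belonging to its atoms.
```

LEMMA 2. *Algorithm 1 is well defined, and its size is at most twice that of $\mathcal F$. Moreover, $X$ and $W$ are conditionally independent given $Y$, and $\mathbb E[\Psi\mid W]=\mathbb E[\Psi]$ on every output.*

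PROOF. Let $a$ be the mean of $\psi_t$ under $q$. Either some atom has value $a$, or two atoms have values on opposite sides of $a$. In both cases some distribution on at most two atoms has mean $a$. Subtract from $q$ the largest multiple of it that leaves a nonnegative measure. The remainder, if nonzero, has fewer atoms and still has mean $a$. Repeating this gives the split in Line 3.

The true $Y_{\le t}$ is an atom of the announced distribution, so the released union contains $X_t$. The likelihood of $W_{\le t}$ given $(X,Y)$ depends only on $Y_{\le t}$, which gives the conditional independence.

For the same reason, the posterior mean of $\Psi$ equals the posterior mean of $\psi_t$ both just before and just after the split at time $t$. The split preserves the latter, so the former never changes. □

THEOREM 1. *Fix any stream distribution and any family of secrets. Suppose a filter of size $k$ satisfies*
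$$\mathbb E\Big[\max_E\big|\Pr[E\mid Y]-\Pr[E]\big|\Big]\le\delta .$$
*Then there is a two-sided $\delta$-private filter of size at most $2k$.*

PROOF. Let $\Psi$ be the displayed maximum. By Lemma 2, $\Pr[E\mid W]=\mathbb E[\,\Pr[E\mid Y]\mid W]$. Hence
$$|\Pr[E\mid W]-\Pr[E]|\le\mathbb E[\Psi\mid W]=\mathbb E[\Psi]\le\delta.\qquad\square$$

### 3.2 Arbitrary Correlations

THEOREM 2. *For every stream distribution and every family of $m$ secrets, there is a two-sided $\delta$-private filter of size at most*
$$2\left\lceil \frac{\ln(2m)}{2\delta^2}\right\rceil .$$
*For the family of all states, size $O(\log(T/\delta)/\delta^2)$ suffices, regardless of $n$.*

PROOF. Put $G=\lceil\ln(2m)/(2\delta^2)\rceil$. The inner filter places the true stream in a uniformly random one of $G$ slots. It fills the other slots with independent samples of the stream, generated online, and its message lists the $G$ current contexts.

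Whichever slot was chosen, $Y$ consists of $G$ independent samples. So the true slot is uniform given $Y$, and $\Pr[E\mid Y]$ is the fraction of the samples that lie in $E$.

Let $\lambda=4G\delta$, and run Algorithm 1 with
$$\Psi=\sum_E\ \sum_{\sigma=\pm1}\exp\big(\sigma\lambda(\Pr[E\mid Y]-\Pr[E])\big).$$
Hoeffding's lemma gives $\mathbb E[\Psi]\le2m\,e^{\lambda^2/(8G)}\le e^{\lambda\delta}$. By Jensen's inequality and Lemma 2, every output satisfies
$$\exp\big(\lambda\,|\Pr[E\mid W]-\Pr[E]|\big)\le\mathbb E[\Psi\mid W]\le e^{\lambda\delta}.$$

For the second claim, partition the contexts at each time into cells. Each context with prior above $\delta/4$ is a cell by itself. Pack the others greedily into cells of mass at most $\delta/2$, all but one of which have mass above $\delta/4$. This gives at most $5T/\delta$ cells in total, and we protect them with parameter $\delta/2$. A context in a packed cell then has both its prior and its posterior in $[0,\delta]$. □

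**Utility.** The messages narrow the entire history, and not only the current context, down to $2G$ candidates. So when all states are protected, at most $\log_2\log(2T/\delta)+2\log_2(1/\delta)+O(1)$ bits of the whole stream are withheld.

**Efficiency.** Treat the $G$ entries of $Y_t$ as $G$ successive messages. Then $q$ never has more than $2n$ atoms. By independence, the conditional expectation of each term of $\Psi$ is a product over the slots.

The filter therefore runs in time polynomial in $n,T,m$ and $1/\delta$, provided we can compute the conditional probabilities of the next context and of each secret given a prefix. This holds for the cells above in any hidden Markov model. Here and below, running times count operations on real numbers.

## 4. THE LANDMARK FILTER

The factor $1/\delta^2$ in Theorem 2 is the cost of sampling noise. In a Markov chain most of this noise can be cancelled.

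THEOREM 3. *For every Markov chain there is a filter that is two-sided $\delta$-private for all states and has size*
$$O\!\left(\frac{\log^3T+\log T\,\log(1/\delta)}{\delta}\right).$$
*It runs in time polynomial in $n$, $T$ and $1/\delta$.*

The filter holds the probabilities of a few *landmark* states exactly fixed. Any other state can then move only through paths that avoid the landmarks, and the filter keeps those paths improbable.

### 4.1 Landmarks

Consider a chain with fixed transitions that runs through an interval of times, either forward or backward. For a nonnegative measure $\nu$ on its starting context, let $P_\nu$ be the resulting measure on paths. Given a set $H$ of states, the *residual event* $E_v$ is that the path visits $v$ and meets no state of $H$ up to and including $v$.

LEMMA 3. *For every starting measure $b$ of total mass $w$ and every $\eta>0$, there is a set $H$ of at most $w/\eta$ states with the following properties.*

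1. *$P_b(E_v)\le\eta$ for every state $v$.*
2. *If $P_\nu(h)=P_{\nu'}(h)$ for all $h\in H$, then $P_\nu(v)-P_{\nu'}(v)=P_\nu(E_v)-P_{\nu'}(E_v)$ for every $v$.*

PROOF. Scan the states in the order in which the chain runs. Add $v$ to $H$ if the paths that reach $v$ without meeting $H$ earlier have $P_b$-mass above $\eta$. This gives (1).

Let $F_h$ be the event that $h$ is the first landmark on the path. These events are disjoint and each has mass above $\eta$, so $|H|\le w/\eta$.

Let $\kappa(h,v)$ be the transition probability from $h$ to a later state $v$. Put $\kappa(h,h)=1$, and $\kappa=0$ in all other cases. By the Markov property,
$$P_\nu(v)=P_\nu(E_v)+\sum_{h\in H}P_\nu(F_h)\,\kappa(h,v).$$
For $v\in H$ the event $E_v$ is empty, and these equations form a triangular system with unit diagonal. So the values $P_\nu(h)$ determine the values $P_\nu(F_h)$, and (2) follows. □

### 4.2 Guards

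Pad the chain so that $T=2^D$, and set
$$\varepsilon=\frac{\delta}{D+1},\qquad \eta=\frac\varepsilon3,\qquad L=4D,$$
$$G=\Big\lceil\frac8\eta\ln\frac{DT}{\eta}\Big\rceil,\qquad N=4\Big(G+2+\Big\lceil\frac{6D^2}{\varepsilon}\Big\rceil\Big).$$
The filter will have size at most $N$, which is the bound in Theorem 3.

**Beliefs.** Let $Q$ be the adversary's current posterior on streams. In step $t$ the filter only splits the posterior of $X_t$. So $Q$ is the prior multiplied by functions of single coordinates $x_u$ with $u\le t$. This has three consequences.

- $Q$ is a Markov chain whose transitions after time $t$ are those of the prior.
- The backward transitions of $Q$ from a time $c$ do not change after step $c$.
- During step $t$, every $Q(E)$ is a fixed linear function of the posterior of $X_t$.

**Blocks.** A *block* is a dyadic interval of times of length less than $T$. It is *guarded* while the current time lies in its sibling in the dyadic tree. Thus $D$ blocks are guarded at any time. We call a right sibling a *future block* and a left sibling a *past block*.

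The filter maintains the following linear constraints, which we call *guards*.

*Future block $B$.* Apply Lemma 3 to the prior chain on $B$, started from the prior, with threshold $\eta$. While $B$ is guarded, the $Q$-probability of each of its landmarks stays fixed.

*Past block $B$.* Let $c=\max B$, and let $q_c$ be the posterior of $X_c$ at the end of step $c$. It will have at most $N$ atoms. On these atoms put
$$b(x)=\max\{q_c(x),\,L/N\},$$
so that $b$ has mass at most $1+L$. Apply Lemma 3 to the backward chain of $Q$ on $B$, started from $b$, with threshold $\varepsilon$. While $B$ is guarded, the $Q$-probability of each of its landmarks stays fixed, and $Q(X_c=x)\le b(x)$ for each atom $x$.

*The present.* During step $t$, a state $(t,x)$ whose probability starts above $\varepsilon$ keeps that probability. Every other state $(t,x)$ keeps probability at most $\varepsilon$.

Each guard holds when it is created. Call a guard *tight* if it holds with equality. The present has at most $1/\varepsilon$ tight guards, and a future block has at most $3/\varepsilon$. A past block has at most $(1+L)/\varepsilon+N/L$, since each tight inequality accounts for mass at least $L/N$ at time $c$. So the number of tight guards is always at most
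$$\frac1\varepsilon+D\Big(\frac{1+L}\varepsilon+\frac NL\Big)\le\frac N4+\frac{6D^2}{\varepsilon}.\tag{1}$$

### 4.3 Shrinking the Released Set

The inequalities above control the residual events of past blocks. For those of future blocks we use a potential function.

The filter keeps a public $G\times n$ matrix $\mu$. Its rows $\mu_g$ are distributions, and their average is the posterior of $X_t$. Let $\mathcal E_t$ list the residual events of all future blocks that begin after time $t$. For $E\in\mathcal E_t$, let $r_E(x)$ be the probability of $E$ for the prior chain started in $(t,x)$. Define
$$\Phi_t(\mu)=\sum_{E\in\mathcal E_t}\Big(\prod_{g=1}^G(1+\mu_g\cdot r_E)^{1/8}-1\Big).$$
This function need not be concave, but it is concave along many directions.

LEMMA 4. *Suppose $\mu$ has $N'$ nonzero entries. Among the matrices that vanish wherever $\mu$ does, there is a subspace $U$ of dimension at least $N'/2$ with the following property. For every $\xi\in U$ with $\sum_{g,x}|\xi_g(x)|=1$, the function $\tau\mapsto\Phi_t(\mu+\tau\xi)$ is concave on $[-\frac14,\frac14]$. The subspace can be computed in polynomial time.*

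Appendix A contains the proof.

**Algorithm 2** The landmark filter, at time $t$.

```
1. If t = 1, set every row of mu to the prior of X_1.
   Otherwise multiply every row by A^(t).
2. Drop expired guards and create the new ones.
3. While mu has more than N nonzero entries:
   a. Choose xi in U, with absolute entries summing to 1, that
      has zero row sums, preserves all tight guards, and is
      orthogonal to mu and to the gradient of Phi_t at mu.
   b. Let a, b be the largest numbers in (0, 1/4] for which
      mu + a*xi and mu - b*xi are nonnegative and obey all guards.
   c. Split the posterior of X_t into the row averages of these
      two matrices, with weights b/(a+b) and a/(a+b).
      Replace mu by the announced matrix.
4. Release the support of the posterior of X_t.
```

**Utility.** By (1), the number of homogeneous linear conditions in Line 3a is at most
$$G+2+\frac N4+\frac{6D^2}\varepsilon\le \frac N2<\dim U.$$
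So $\xi$ exists. Both step lengths are positive, because $\xi$ preserves all zero entries and all tight guards. When the loop ends, the released set has at most $N$ elements, and it contains $X_t$ with probability one.

**Efficiency.** Since $\xi$ is orthogonal to $\mu$, no move decreases $\|\mu\|_2^2$, which is at most $G$. A move of length $1/4$ increases it by at least $1/(16Gn)$.

A shorter move zeroes an entry or makes a new inequality tight, and this persists until the end of the step. So on every output the loop runs at most $16G^2n+(G+D+1)n$ times per step. Landmarks and conditional probabilities are computed by forward and backward passes over the chain.

**Privacy.** We first bound the residual events of future blocks.

LEMMA 5. *Throughout step $t$, $Q(E)\le\varepsilon$ for all $E\in\mathcal E_t$.*

PROOF. Along $\xi$ the potential is concave and has derivative zero at $\mu$, so neither move increases it. Advancing time leaves each surviving term unchanged and removes nonnegative terms. Hence the potential never exceeds its initial value.

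Initially $\mu_g\cdot r_E=\Pr[E]\le\eta$. Also $\sum_E\Pr[E]\le DT$, because a block $B$ contributes at most $|B|$. By convexity of the exponential,
$$1+\Phi_t(\mu)\le1+\sum_E\big(e^{G\Pr[E]/8}-1\big)\le1+\frac{DT}\eta\big(e^{G\eta/8}-1\big)\le\frac{DT}{\eta}e^{G\eta/8}.$$
Now $Q(E)$ is the average of the numbers $\mu_g\cdot r_E$, and $1+z\ge2^z$ on $[0,1]$. So $1+\Phi_t(\mu)\ge2^{GQ(E)/8}$. Taking logarithms and using the value of $G$ gives $Q(E)\le2\eta/\ln2\le\varepsilon$. □

PROOF OF THEOREM 3. It remains to prove privacy. Fix a state $v=(u,s)$. The steps $1,\dots,T$ fall into $D+1$ intervals: the step $u$, and the siblings of the $D$ blocks that contain $u$. During step $u$, the guards for the present let $Q(v)$ change by at most $\varepsilon$.

During any other interval, a block $B\ni u$ is guarded. The transitions within $B$ stay fixed (forward for a future block, backward for a past block), and so do the probabilities of its landmarks. By Lemma 3(2), $Q(v)$ changes exactly as much as $Q(E_v)$ does.

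Throughout the interval, $Q(E_v)\in[0,\varepsilon]$. For a future block this is Lemma 5. For a past block, $Q(X_c=\cdot)\le b$ gives $Q(E_v)\le P_b(E_v)\le\varepsilon$.

The total change of $Q(v)$ is therefore at most $(D+1)\varepsilon=\delta$ in absolute value. □

## 5. COMPARATIVE ANALYSIS

The two-point filter has the better dependence on $T$, and the landmark filter has the better dependence on $\delta$. We now compare both with the best possible filter.

### 5.1 The Markov Assumption Is Needed

THEOREM 4. *Let $\delta\le1/10$ and $T\ge\delta^{-10}$. There is a hidden Markov model with one sensitive context for which every $\delta$-private filter has size at least $\log_2T/(960\,\delta^2)$. This holds even if the filter sees the whole stream in advance.*

The proof uses a standard block construction from discrepancy theory and the fourth moment method [6].

PROOF. Let $\ell$ be the largest power of two below $1/(48\delta^2)$, and let $a=\lfloor\log_2((T-1)/\ell^4)\rfloor$. Then $\ell\ge1/(96\delta^2)$ and $a\ge\frac15\log_2T$.

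Take $\ell^4$ functions $\chi:[\ell]\to\{\pm1\}$ such that a uniformly random one has 4-wise independent unbiased values. One bit of the polynomials of degree at most three over the field of order $\ell$ gives such a family.

Let $X_1=(j,i)$ be uniform on $[a]\times[\ell]$. For each $\chi$ and each $\sigma\in\{\pm1\}^a$, one later step has context $\sigma_j\chi(i)$. Any remaining steps are constant. The hidden state is $X_1$, and the sensitive context is $+1$.

Suppose some output has $|O_1|\le a\ell/2$. Let $y$ be the posterior of $X_1$ minus its prior, with rows $y_1,\dots,y_a$. At step $(\sigma,\chi)$, the probability of $+1$ has increased by $\frac12\sum_j\sigma_j\langle\chi,y_j\rangle$. The best $\sigma$ makes this $\frac12\sum_j|\langle\chi,y_j\rangle|$.

For random $\chi$, the variable $\langle\chi,y_j\rangle$ has second moment $\|y_j\|_2^2$ and fourth moment at most $3\|y_j\|_2^4$. By Hölder's inequality, its mean absolute value is at least $\|y_j\|_2/\sqrt3$.

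If $z_j$ contexts of row $j$ lie outside $O_1$, then
$$\|y_j\|_2\ge\frac{\sqrt{z_j}}{a\ell}\ge\frac{z_j}{a\ell^{3/2}}.$$
Since $\sum_jz_j\ge a\ell/2$, some step has an increase of at least $1/(4\sqrt{3\ell})>\delta$. So a private filter has size above $a\ell/2$. □

### 5.2 Growth with the Horizon Is Needed

The previous construction stores $X_1$ and consults it many times. A Markov chain cannot do this, since it forgets its past whenever paths meet in a sensitive context. One might therefore hope for a size independent of $T$. For online filters this hope fails.

THEOREM 5. *Let $D\ge1$, and let $R$ be even with $2\le R\le1/(128\delta)$. There is a Markov chain with $DR+1$ contexts, one of them sensitive, and at most $(R+2)^D$ steps, on which every $\delta$-private filter satisfies*
$$\mathbb E\big[\max_t|O_t|\big]\ge DR/16 .$$
*In particular, for $\delta\le1/256$ and $T\ge1/\delta$, some chain of length $T$ requires size $\Omega(\log T/(\delta\log(1/\delta)))$.*

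The chain sends the user on nested excursions from the sensitive context. At each level, the filter either keeps many return times possible or lets the adversary find a moment at which a return is more likely than expected. The first option costs size and the second costs privacy, and both costs add up over the levels. Appendix B gives the proof.

By Theorems 2 and 5, the worst-case size for Markov chains is $\Theta(\log T)$ for every fixed $\delta\le1/256$. At $T=\lceil\delta^{-10}\rceil$, Theorems 3 and 4 separate Markov chains from hidden Markov models by a factor of $1/\delta$, up to logarithms.

## 6. LIMITED BACKGROUND KNOWLEDGE

Privacy against an adversary who knows the user's chain does not imply privacy against one who is unsure of it, because the output can teach him the chain [12]. If his prior over chains is known, it defines a single stream distribution, and Theorem 2 applies directly. We can also cover all priors over a finite list of models at once.

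COROLLARY 1. *Let $P_1,\dots,P_r$ be stream distributions, each with a two-sided $\delta$-private filter of size $k$ for the same secrets. Suppose the phone knows which one describes its user. Then there is a filter of size at most $rk$ that reveals nothing about the model and is two-sided $\delta$-private under every prior over the $r$ models.*

PROOF. Run the filter for the true model on the true stream. Run each other filter on an independent simulation of its own model. Publish all $r$ outputs $y^1,\dots,y^r$, and release the union of their sets.

The joint distribution of the outputs does not depend on the true model. So a prior $\alpha$ over the models is never updated, and the posterior of a secret $E$ is $\sum_i\alpha_iP_i[E\mid y^i]$. This is within $\delta$ of $\sum_i\alpha_iP_i[E]$. □

## 7. RELATED WORK

MaskIt [12] provides the privacy definition used here. Recent work on suppression in Markov chains determines or bounds the cost of protecting one designated record [19, 24]. Suppression cannot give a utility guarantee like ours when every state is sensitive.

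Set-valued release goes back to spatial cloaking [13] and dummies [16]. He et al. [14] design dummy trajectories against a maximum-likelihood tracker. Xiao and Xiong [21] provide differential privacy within a set of likely locations.

The closest model is ON-OFF privacy [22, 23], in which a Markov user requests sets containing her true request. It demands perfect privacy at selected times, so at those times the set must contain every possible request. Our results show how far the cost falls when a belief change of $\delta$ is allowed.

Rassouli, Rosas and Gündüz [20] release information that is exactly independent of each coordinate of a dataset. Their mechanism is offline, and their bound on the number of remaining candidates is of order $nT$. Sampling gives approximations with support $O(\log m/\delta^2)$ [1, 18], which yields privacy with high probability for independent dummies.

Babichenko, Talgam-Cohen and Zabarnyi [3] compare constraints that hold in expectation with constraints that hold for every posterior, in one-shot persuasion. Theorem 1 is an online result of that kind. The two-point decomposition it uses is classical, and the new point is that the factor two is paid once for the whole stream.

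Several other tools are adapted from elsewhere. Counting tight constraints follows Beck and Fiala [5]. Lemma 4 is related to sub-isotropic rounding [4], and moving orthogonally to the current point to force progress appears in [17]. Dyadic blocks are standard in continual release [7, 9], and the posterior view of disclosure is standard in persuasion [15]. The size-or-error recursion in Appendix B resembles the lower bound for quantile summaries [8], where logarithmic growth with the stream length also occurs [10]. Our high-probability step uses Hoeffding's lemma [11].

We know of no earlier online filter that guarantees $\delta$-privacy for all states, on all outputs, with sets of size polylogarithmic in $T$ for every Markov chain.

## 8. CONCLUSIONS

When the distribution of a stream is known, generalization gives a utility guarantee that suppression cannot. For fixed $\delta$, sets of logarithmic size protect every state on every output, and for small $\delta$ this size is necessary. Markov structure reduces the dependence on $1/\delta$ from quadratic to nearly linear.

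The guarantees cover the declared secrets only, and the released sets need not be geographically compact. For Markov chains, a gap of order $\log^2T\log(1/\delta)$ remains between Theorems 3 and 5.

# APPENDIX

## A. CONCAVE DIRECTIONS OF THE POTENTIAL

PROOF OF LEMMA 4. For $E\in\mathcal E_t$ put
$$w_E=\prod_g(1+\mu_g\cdot r_E)^{1/8},\qquad z_{E,g}(\xi)=\frac{\xi_g\cdot r_E}{1+\mu_g\cdot r_E}.$$
On the $N'$-dimensional space of matrices that vanish wherever $\mu$ does, define two positive semidefinite forms:
$$\Gamma(\xi)=\sum_Ew_E\Big(\sum_gz_{E,g}\Big)^2,\qquad \Delta(\xi)=\sum_Ew_E\sum_gz_{E,g}^2 .$$

**The subspace.** The form $\Delta$ is a sum of forms that each involve one row. So it has an orthogonal basis in which every vector is supported in one row and has $\Delta$-value 0 or 1. On a vector supported in one row, $\Gamma=\Delta$.

The basis vectors of value 0 lie in the kernels of both forms. On the span of the other $N''\le N'$ basis vectors, $\Delta$ is the identity and $\Gamma$ has trace $N''$. So at most $N''/2$ eigenvalues of $\Gamma$ exceed 2.

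Let $U$ be spanned by the remaining eigenvectors and the basis vectors of value 0. Then $\dim U\ge N'/2$, and $\Gamma\le2\Delta$ on $U$. Finding $U$ takes only standard linear algebra.

**Concavity.** Fix a normalized $\xi\in U$ and $|\tau|\le1/4$. Consider one event $E$ and drop it from the notation. Since $0\le r\le1$, we have $\sum_g|z_g|\le1$. Up to an additive constant, the event contributes
$$\phi(\tau)=w\prod_g(1+\tau z_g)^{1/8}.$$
With $y_g=z_g/(1+\tau z_g)$,
$$8\phi''(\tau)=\phi(\tau)\Big[\tfrac18\Big(\sum_gy_g\Big)^2-\sum_gy_g^2\Big].$$
Each $1+\tau z_g$ lies in $[\frac34,\frac54]$, and their product lies in $[\frac34,e^{1/4}]$. It follows that
$$0.96\,w\le\phi(\tau)\le1.04\,w,\qquad \sum_gy_g^2\ge0.64\sum_gz_g^2,$$
$$\Big|\sum_gy_g-\sum_gz_g\Big|\le\tfrac13\sum_gz_g^2\le\tfrac13\Big(\sum_gz_g^2\Big)^{1/2}.$$
The last bound gives $(\sum_g y_g)^2\le2(\sum_g z_g)^2+\frac29\sum_g z_g^2$. Summing over the events and using $\Gamma\le2\Delta$,
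$$8\frac{d^2}{d\tau^2}\Phi_t(\mu+\tau\xi)\le0.13\Big(2\Gamma+\tfrac29\Delta\Big)-0.61\,\Delta\le(0.55-0.61)\Delta\le0.\qquad\square$$

## B. LOWER BOUND FOR MARKOV CHAINS

PROOF OF THEOREM 5. The contexts are the sensitive context $s$ and the *waiting contexts* $(d,j)$, for levels $d\in[D]$ and $j\in[R]$. Put
$$p=\frac1{2D},\qquad\gamma=\frac p{16R},\qquad\theta_d=\frac{4\gamma}{R}(1-p)^{-d}.$$

**The chain.** The chain $M_0$ is a single step in $s$. The chain $M_d$ has one step in $s$, followed by *slots* $0,1,\dots,R$, each as long as $M_{d-1}$.

After the first step the user draws $V$, with $\Pr[V=0]=1-p$ and $\Pr[V=j]=p/R$ for $j\in[R]$. She spends all slots $j<V$ in the context $(d,V)$. In each slot $j\ge V$ she runs an independent copy of $M_{d-1}$.

By induction, $M_d$ starts and ends in $s$ and has at most $(R+2)^d$ steps. It is Markov, since a level-$d$ context records $V$, and $V$ has no further effect once the user has returned.

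Let $\pi_d(u)$ be the prior of $s$ at time $u$ in $M_d$, and put
$$a_j=\Pr[V\le j]=1-p+pj/R.$$
If $u$ is position $u'$ of slot $j$, then $\pi_d(u)=a_j\pi_{d-1}(u')$. Hence $\pi_d(u)\ge(1-p)^d$.

**The tradeoff.** For a filter on $M_d$, let $K$ be the largest number of waiting contexts in any set released during the run. A *guess* is a time $u=u(Y)$ computed from the output. Let
$$\sigma=\max_{\text{guesses}}\ \mathbb E\left[\frac{\mathbf 1\{X_u=s\}}{\pi_d(u)}\right].$$

CLAIM 1. *Every filter on $M_d$, private or not, satisfies $\sigma+\theta_d\,\mathbb E[K]\ge1+d\gamma$.*

For $d=0$ we have $\sigma=1$. Let $d\ge1$, and let $K_j$ be the largest number of waiting contexts of levels below $d$ in any set released during slot $j$.

We will choose a slot $J$ from an observation $o$ in one of two ways. Either $o$ is empty and $J=0$, or $o$ consists of the messages through slot 0 and $J=J(o)\ge1$.

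Condition on $o$ and on $V\le J$. The copy of $M_{d-1}$ in slot $J$ is still independent of the filter's coins and of the earlier stream. This is where we use that the filter is online. So the messages of slot $J$, with level-$d$ contexts removed from the sets, form a filter on $M_{d-1}$.

Apply the induction hypothesis to this filter, and use its best guess inside slot $J$. Put $\rho=\Pr[V\le J\mid o]/a_J$. Since $a_J\ge1-p$,
$$\begin{aligned}\sigma&\ge\mathbb E\Big[\rho\,\big(1+(d-1)\gamma-\theta_{d-1}\,\mathbb E[K_J\mid o,\,V\le J]\big)\Big]\\&\ge\big(1+(d-1)\gamma\big)\,\mathbb E[\rho]-\theta_d\,\mathbb E[K_J].\end{aligned}\tag{2}$$

Let $F$ be the event that some set released in slot 0 contains fewer than $R/2$ contexts of level $d$.

*Case $\Pr[F]\le1/2$.* Take $J=0$, so that $\rho=1$. Outside $F$ we have $K\ge K_0+R/2$, and $K\ge K_0$ always. Hence $\mathbb E[K_0]\le\mathbb E[K]-R/4$. Since $\theta_dR/4\ge\gamma$, inequality (2) gives the claim.

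*Case $\Pr[F]>1/2$.* Let $o$ be the messages through slot 0, and put
$$e_j=\Pr[V\le j\mid o]-a_j,\qquad j\in[R].$$
Then $\mathbb E[e_j]=0$ and $e_R=0$.

A user with $V=j\ge1$ is in $(d,j)$ throughout slot 0, so $(d,j)$ belongs to every set released there. On $F$, therefore, $\Pr[V=j\mid o]=0$ for at least $R/2$ values $j\in\{2,\dots,R\}$.

Each such $j$ has $e_{j-1}-e_j=p/R$, and each index occurs in at most two of these differences. So $\sum_j|e_j|\ge p/4$ on $F$. Since the $e_j$ have mean zero,
$$\mathbb E\Big[\sum_j\max\{e_j,0\}\Big]=\frac12\,\mathbb E\Big[\sum_j|e_j|\Big]\ge\frac p{16}.$$
Let $J$ maximize $e_j$. Then $e_J\ge0$ and $\mathbb E[e_J]\ge p/(16R)=\gamma$. Thus $\mathbb E[\rho]=1+\mathbb E[e_J/a_J]\ge1+\gamma$. Since $K_J\le K$, inequality (2) again gives the claim.

**Conclusion.** Take $d=D$. Since $(1-p)^D\ge1/2$, we have $\theta_D\le8\gamma/R$, and a $\delta$-private filter has $\sigma\le1+2\delta$. Also $D\gamma=1/(32R)\ge4\delta$. Claim 1 now yields
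$$\frac{8\gamma}R\,\mathbb E[K]\ge D\gamma-2\delta\ge\frac{D\gamma}2,$$
so $\mathbb E[K]\ge DR/16$.

For the last statement of the theorem, take $R=2\lfloor1/(256\delta)\rfloor$ and $D=\lfloor\log T/\log(1/\delta)\rfloor$. Then $R\ge1/(256\delta)$ and $(R+2)^D\le T$. Pad the chain with steps in $s$ to reach length $T$. □
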